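# A Short Analysis of Coverage-Driven Exploration via Test Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortila, Foster and Krishnamurthy (2024) proved that their algorithm CODEX learns a policy cover for any MDP with bounded coverability, given an offline estimation oracle. We give a short, self-contained proof of this theorem. The main observation is that their $L_1$-Coverage objective is equivalent, up to constants, to a family of inequalities that are *linear* in the occupancy measures. Such inequalities pass from the estimated model to the true one by a single use of the simulation lemma. The resulting proof has two features:

1. *Elementary tools.* It needs no smoothing of the objective, no elliptic potential and no sharp chain rule for Hellinger distance.
2. *Full strength.* It treats the same algorithm under the same assumptions, covers $L_\infty$- and $L_1$-Coverability together, and requires fewer episodes.

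## 1 Introduction

Reward-free reinforcement learning asks for a mixture of policies whose data suffice to optimize any reward function revealed later. Amortila, Foster and Krishnamurthy (2024), henceforth AFK, measure the quality of such a mixture by its *$L_1$-Coverage*. Their algorithm CODEX estimates a model, computes a cover for the estimate, runs that cover, and repeats. Their main theorem states that the average of these covers is a good cover for the true MDP.

The difficulty is that $L_1$-Coverage is nonlinear in the model. The model enters three times: in an expectation, a numerator and a denominator. AFK replace these occurrences one at a time. They smooth the objective so that it involves both models, apply a decision-estimation inequality twice with different rewards, and prove a further lemma to exchange the denominator. To accommodate offline estimation, they then import a Hellinger chain rule from Foster et al. (2021) and an elliptic potential argument from Xie et al. (2023). A separate lemma handles $L_1$-Coverability.

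**Contributions.** We reprove the guarantee for CODEX in all three of its forms: Theorems 5.1 and 5.2 of AFK, and the general theorem for online oracles in their appendix. There are two simplifications.

- *We never compare the objective across models.* We compare the expectations of one test function, which is the same in every round and is chosen only at the end. A four-line calculation then replaces the smoothing lemma, both uses of the decision-estimation inequality, and the denominator lemma.
- *We remove the imported results.* A burn-in argument with a high threshold treats both notions of coverability and leaves nothing for a potential function to do. The triangle inequality suffices in place of the sharp chain rule.

The model-free algorithm of AFK has a separate analysis, which we do not address.

**Paper organization.** Section 2 fixes the setting, Section 3 gives the linear description of $L_1$-Coverage, and Section 4 states the results. Appendix A credits the ideas we use. The complete proof occupies Appendices B and C, and Appendix D contains three supplements.

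## 2 Online Reinforcement Learning and Policy Covers

An MDP $M$ has a horizon $H$, countable state and action spaces $\mathcal X$ and $\mathcal A$, and transition kernels $P^M_\ell$. Write $z_h=(x_h,a_h)\in\mathcal Z:=\mathcal X\times\mathcal A$. An episode under a randomized non-stationary policy $\pi$ starts from a dummy symbol $z_0=\varnothing$ and follows
$$x_{\ell+1}\sim P^M_\ell(\cdot\mid z_\ell),\qquad a_{\ell+1}\sim\pi_{\ell+1}(\cdot\mid x_{\ell+1}),\qquad \ell=0,\dots,H-1.$$
Thus $P_0^M$ is the initial distribution, which may differ between models.

Let $M(\pi)$ be the law of $(z_1,\dots,z_H)$, let $\mathbb E^{M,\pi}$ be its expectation, and let $d_h^{M,\pi}$ be the law of $z_h$. We fix an arbitrary policy class $\Pi$. For a mixture $p\in\Delta(\Pi)$, the symbols $\mathbb E^{M,p}$ and $d_h^{M,p}$ denote averages over $\pi\sim p$. The unknown true MDP is $M^\star$.

**Coverage and coverability.** For distributions $d,m$ on a countable set, put
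$$\psi_\varepsilon(d,m):=\sum_z\frac{d(z)^2}{m(z)+\varepsilon d(z)},$$
with $0/0=0$. By Cauchy–Schwarz,
$$\psi_\varepsilon(d,m)\ \ge\ \frac1{1+\varepsilon}\ =\ \psi_\varepsilon(d,d).\tag{1}$$
The *$L_1$-Coverage* of $p$ at layer $h$ is
$$\Psi^M_{h,\varepsilon}(p):=\sup_{\pi\in\Pi}\psi_\varepsilon\big(d_h^{M,\pi},d_h^{M,p}\big).$$
The *$L_1$-Coverability* and *$L_\infty$-Coverability* of $M$ are, respectively,
$$\mathsf{Cov}^M_\varepsilon:=\max_{h\in[H]}\ \inf_{p\in\Delta(\Pi)}\Psi^M_{h,\varepsilon}(p),\qquad C_\infty^M:=\max_{h\in[H]}\ \inf_{\mu\in\Delta(\mathcal Z)}\ \sup_{\pi\in\Pi,\,z\in\mathcal Z}\frac{d_h^{M,\pi}(z)}{\mu(z)}.$$
The definitions allow $\varepsilon=0$. From now on the symbol $\varepsilon$ denotes a number in $(0,1]$.

**Additional notation.** We use $D_{\mathsf{TV}}(P,Q)=\frac12\sum|P-Q|\le1$ and $D^2_{\mathsf H}(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le2$. Recall that $D_{\mathsf{TV}}\le D_{\mathsf H}$. The error of a model $M$ under a mixture $p$ is
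$$\mathcal E(M,p):=\mathbb E_{\pi\sim p}\big[D^2_{\mathsf H}\big(M(\pi),M^\star(\pi)\big)\big].$$

## 3 $L_1$-Coverage via Test Functions

AFK show that small $L_1$-Coverage implies a change-of-measure inequality. We also use the converse.

**Proposition 3.1 (Coverage is equivalent to change of measure).** *Let $d,m$ be distributions on a countable set.*

*(a) Every function $f$ with values in $[0,1/\varepsilon]$ satisfies*
$$3\,\mathbb E_d[f]\ \le\ 4\,\psi_\varepsilon(d,m)+\mathbb E_m[f^2].$$

*(b) Some function $f$ with values in $[0,1/\varepsilon]$ satisfies*
$$3\,\mathbb E_d[f]\ \ge\ \psi_\varepsilon(d,m)+2\,\mathbb E_m[f^2].$$

We apply (a) in the estimated model and (b) in the true one. The coefficient $2$ in (b) pays for moving the second moment from one model to the other.

## 4 Model-Based Exploration via $L_1$-Coverage

### 4.1 Algorithm

We analyze the algorithm of AFK without modification.

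> **CODEX.** The inputs are an estimation oracle and parameters $T,C,\varepsilon$. For $t=1,\dots,T$:
>
> 1. Obtain a model $\widehat M^t$ by giving the oracle the first $t-1$ episodes.
> 2. For each $h\in[H]$, choose $p_h^t\in\Delta(\Pi)$ with
> $$\Psi^{\widehat M^t}_{h,\varepsilon}(p^t_h)\le C.\tag{2}$$
> 3. Draw $\pi^t\sim q^t:=\frac1H\sum_{h=1}^Hp_h^t$ and run it in $M^\star$.
>
> Return $p_h:=\frac1T\sum_{t=1}^Tp_h^t$ for each $h\in[H]$.

**Assumption 4.1 (Offline estimation).** *For a number $\beta\ge1$, which may depend on $T$ and $\delta$, the following holds with probability at least $1-\delta$:*
$$\sum_{i<t}\mathcal E(\widehat M^t,q^i)\le\beta\qquad\text{for all }t\in[T].\tag{3}$$

The oracle has a *parametric rate* if $\beta=O(d_{\mathsf{est}}\log(B_{\mathsf{est}}T/\delta))$ for some $d_{\mathsf{est}},B_{\mathsf{est}}\in\mathbb N$. Maximum likelihood over a finite class $\mathcal M\ni M^\star$ has this rate with $d_{\mathsf{est}}=1$ and $B_{\mathsf{est}}=|\mathcal M|$ (Appendix D.2).

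As in AFK, the theorems suppose that (2) is solved in every round. AFK also restrict the model class to models whose coverability is at most that of $M^\star$. That restriction concerns only the feasibility of (2), for which see Appendix D.1, and our analysis does not use it.

### 4.2 Main Result

**Theorem 4.1 (Guarantee for CODEX).** *Suppose that (2) is solved in every round, that Assumption 4.1 holds, and that*
$$T\ \ge\ \beta\cdot\min\left\{\frac{300\,H^4\,C_\infty^{M^\star}}{C^2\varepsilon^4},\ \frac{3000\,H^6\,\mathsf{Cov}_0^{M^\star}}{C^3\varepsilon^6}\right\}.$$
*Then, with probability at least $1-\delta$,*
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le12HC\qquad\text{for all }h\in[H].$$

The two choices of $C$ made by AFK give their two statements.

**Corollary 4.1 (Theorems 5.1 and 5.2 of AFK).** *Suppose that (2) is solved in every round and that the oracle has a parametric rate. Put $L=d_{\mathsf{est}}\log(B_{\mathsf{est}}/\delta)$. Each of the following holds with probability at least $1-\delta$, for all $h\in[H]$, whenever $T\ge T_0$.*

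1. *If $C=C_\infty^{M^\star}$, then $\Psi^{M^\star}_{h,\varepsilon}(p_h)\le12H\,C_\infty^{M^\star}$, with $T_0=\widetilde O(H^4L/\varepsilon^4)$.*
2. *If $C=\mathsf{Cov}_\varepsilon^{M^\star}$, then $\Psi^{M^\star}_{h,\varepsilon}(p_h)\le12H\,\mathsf{Cov}_\varepsilon^{M^\star}$, with $T_0=\widetilde O(H^6\,\mathsf{Cov}_0^{M^\star}L/\varepsilon^6)$.*

*For maximum likelihood over a finite class, $L=\log(|\mathcal M|/\delta)$.*

AFK reach the same conclusions with $\widetilde O(H^8(C_\infty^{M^\star})^3L/\varepsilon^4)$ and $\widetilde O(H^{12}(\mathsf{Cov}_0^{M^\star})^4L/\varepsilon^6)$ episodes, respectively. Coverability has not really disappeared from our first budget. Since $\Psi^{M^\star}_{h,\varepsilon}\le1/\varepsilon$ always holds, the conclusion is informative only when $1/\varepsilon>12HC$.

The theorem rests on the following deterministic bound, which assumes nothing about the oracle.

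**Theorem 4.2 (General guarantee).** *In every run of CODEX in which (2) is solved in each round, and for every $h\in[H]$,*
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le8HC+\frac{6H}{\varepsilon^2}\cdot\frac{\mathbf{Est}}T,\qquad\text{where }\ \mathbf{Est}:=\sum_{t=1}^T\mathcal E(\widehat M^t,q^t).$$

An *online* estimation oracle is one that bounds $\mathbf{Est}$ with high probability. Theorem 4.2 therefore implies the guarantee of AFK for such oracles, whose right-hand side is
$$11HC+\frac{12}{\varepsilon}\sqrt{\frac{H^3C\,\mathbf{Est}}T}+\frac{8H}{\varepsilon^2}\cdot\frac{\mathbf{Est}}T.$$

**Overview of proof.** Fix a policy and a bounded test function $f$. By the simulation lemma, the true mean of $f$ is at most its estimated mean plus the estimated means of $H$ transition errors. Proposition 3.1(a) bounds all $H+1$ terms in the same way. The resulting inequality is linear in the cover, so it can be averaged over rounds, and Proposition 3.1(b) then gives Theorem 4.2.

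For Theorem 4.1 it remains to bound $\mathbf{Est}$. Early visits to a state-action pair have small total mass. On later visits, (3) controls the error.

## 5 Discussion and Open Problems

The proof shows where the factor $H$ in the approximation ratio comes from: Proposition 3.1(a) is applied to each of $H$ transition errors. Running the planner at precision $\varepsilon/H$ removes this factor. Under $L_\infty$-Coverability this fits within the original episode budget of AFK (Appendix D.3).

We have not improved the exponents of $\varepsilon$. It would be interesting to know whether maximum likelihood gives CODEX better exponents than an arbitrary oracle satisfying (3).

## A Additional Related Work

**Analyses of CODEX.** The algorithm, the objective and the theorem are due to AFK, whose proof is the only earlier one we know. We keep their division into an online bound and an offline-to-online conversion. We also keep their use of the estimated covers to control the terms of the simulation lemma. Qian et al. (2024) and Hu et al. (2026) use offline oracles in different algorithms, for tabular and linear models.

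**Test functions.** Proposition 3.1(a) is an additive form of Proposition 3.1 of AFK, who also use density ratios as auxiliary rewards. Parts (a) and (b) together are a regularized version of the classical variational formula for the $\chi^2$-divergence (see Nguyen et al., 2010). Our contribution is to carry out the whole comparison between models in this dual form.

**Comparing trajectory laws.** Lemma B.1 collects standard facts. Part (a) is the simulation lemma, which goes back to Kearns and Singh (2002). The first inequality in (b) appears in Foster et al. (2021), and Hu et al. (2026) derive it from the triangle inequality as we do. The second is a crude form of the subadditivity bounds of Jayram (2009) and Foster et al. (2021).

**Offline-to-online conversion.** Xie et al. (2023) combine a burn-in phase with an elliptic potential, and Foster et al. (2024, Theorem 5.1) follow their argument. The adjustable burn-in threshold in Lemma C.1 comes from AFK's treatment of $L_1$-Coverability. We observe that it also settles the $L_\infty$ case without the potential. Related "surprise lemmas" appear in smoothed online learning (Block et al., 2024; Voitovych et al., 2026).

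## B Technical Tools

For distributions $P,Q$ and a function $F$ with values in $[0,B]$,
$$\mathbb E_P[F]\le\mathbb E_Q[F]+B\,D_{\mathsf{TV}}(P,Q),\qquad \mathbb E_P[F]\le2\,\mathbb E_Q[F]+2B\,D_{\mathsf H}^2(P,Q).\tag{4}$$
These follow from the pointwise bounds $P\le Q+(P-Q)_+$ and $P\le2Q+2(\sqrt P-\sqrt Q)^2$.

For two MDPs $M,M'$ and $0\le\ell<H$, define the transition errors
$$v_\ell(z):=D_{\mathsf{TV}}\big(P^M_\ell(\cdot\mid z),P^{M'}_\ell(\cdot\mid z)\big),\qquad g_\ell(z):=D^2_{\mathsf H}\big(P^M_\ell(\cdot\mid z),P^{M'}_\ell(\cdot\mid z)\big).$$
They are symmetric in $M,M'$, and satisfy $v_\ell\le1$ and $v_\ell^2\le g_\ell\le2$. Below, $\ell$ always ranges over $0,\dots,H-1$.

**Lemma B.1.** *For every policy $\pi$:*

*(a)* $\ D_{\mathsf{TV}}(M(\pi),M'(\pi))\le\sum_\ell\mathbb E^{M,\pi}[v_\ell(z_\ell)]$.

*(b)* $\ \frac14\max_\ell\mathbb E^{M,\pi}[g_\ell(z_\ell)]\le D_{\mathsf H}^2(M(\pi),M'(\pi))\le H\sum_\ell\mathbb E^{M,\pi}[g_\ell(z_\ell)]$.

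**Proof.** Let $Q_k$ be the trajectory law of $\pi$ when the kernels with index below $k$ come from $M$ and the rest from $M'$. Then $Q_0=M'(\pi)$ and $Q_H=M(\pi)$. The product formulas for $Q_\ell$ and $Q_{\ell+1}$ differ in one factor, and the later factors sum to one. Hence
$$D_{\mathsf{TV}}(Q_\ell,Q_{\ell+1})=\mathbb E^{M,\pi}[v_\ell(z_\ell)],\qquad D^2_{\mathsf H}(Q_\ell,Q_{\ell+1})=\mathbb E^{M,\pi}[g_\ell(z_\ell)].$$
The triangle inequality along $Q_0,\dots,Q_H$ gives (a). With Cauchy–Schwarz, it also gives the second inequality in (b).

The laws $Q_0$ and $Q_k$ use the same kernels from index $k$ on. So $D_{\mathsf H}(Q_0,Q_k)$ is the distance between the marginals of $Q_0$ and $Q_H$ on $(z_1,\dots,z_k)$, and is at most $D_{\mathsf H}(Q_0,Q_H)$. The triangle inequality through $Q_0$ now gives $D_{\mathsf H}(Q_\ell,Q_{\ell+1})\le2D_{\mathsf H}(Q_0,Q_H)$, which is the first inequality in (b). ∎

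## C Proofs from Sections 3 and 4

### C.1 Proof of Proposition 3.1

Let $s=m+\varepsilon d$. Points with $s=0$ contribute to none of the sums.

For (a), AM–GM and $\varepsilon f\le1$ give, pointwise,
$$4df\ \le\ \frac{4d^2}s+sf^2\ \le\ \frac{4d^2}s+mf^2+df.$$
Subtract $df$ and sum.

For (b), take $f=d/s\in[0,1/\varepsilon]$. Then $\mathbb E_d[f]=\psi_\varepsilon(d,m)=\sum sf^2\ge\mathbb E_m[f^2]$. ∎

### C.2 Proof of Theorem 4.2

Fix $h\in[H]$, $\pi\in\Pi$ and $f:\mathcal Z\to[0,1/\varepsilon]$. Consider a round $t$, write $\widehat M=\widehat M^t$, and let $v_\ell,g_\ell$ be the transition errors between $\widehat M$ and $M^\star$.

Set $p_0^t:=p_H^t$. All occupancies at layer $0$ coincide, so by (1) the bound (2) also holds at layer $0$. Then
$$
\begin{aligned}
3\,\mathbb E^{M^\star,\pi}[f(z_h)]
&\le 3\,\mathbb E^{\widehat M,\pi}[f(z_h)]+\sum_\ell3\,\mathbb E^{\widehat M,\pi}\big[v_\ell(z_\ell)/\varepsilon\big]\\
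&\le 4(H+1)C+\mathbb E^{\widehat M,p_h^t}[f(z_h)^2]+\frac1{\varepsilon^2}\sum_\ell\mathbb E^{\widehat M,p_\ell^t}[g_\ell(z_\ell)]\\
&\le 4(H+1)C+2\,\mathbb E^{M^\star,p_h^t}[f(z_h)^2]+\frac2{\varepsilon^2}\,\mathcal E(\widehat M,p_h^t)+\frac4{\varepsilon^2}\sum_\ell\mathcal E(\widehat M,p_\ell^t)\\
&\le 8HC+2\,\mathbb E^{M^\star,p_h^t}[f(z_h)^2]+\frac{6H}{\varepsilon^2}\,\mathcal E(\widehat M,q^t).
\end{aligned}\tag{5}
$$
The four lines use, in order:

1. the first bound in (4), and Lemma B.1(a) with $M=\widehat M$;
2. Proposition 3.1(a) and (2), for $f$ and for each $v_\ell/\varepsilon$, followed by $v_\ell^2\le g_\ell$;
3. the second bound in (4) and the first inequality of Lemma B.1(b), each averaged over the relevant mixture;
4. the relation $\mathcal E(\widehat M,p_h^t)\le\sum_\ell\mathcal E(\widehat M,p_\ell^t)=H\,\mathcal E(\widehat M,q^t)$.

Averaging (5) over $t$ gives
$$3\,\mathbb E^{M^\star,\pi}[f(z_h)]-2\,\mathbb E^{M^\star,p_h}[f(z_h)^2]\ \le\ 8HC+\frac{6H}{\varepsilon^2}\cdot\frac{\mathbf{Est}}T.$$
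In each run this holds for all $f$ at once. By Proposition 3.1(b), some $f$ makes the left side at least $\psi_\varepsilon(d_h^{M^\star,\pi},d_h^{M^\star,p_h})$. Take the supremum over $\pi\in\Pi$. ∎

### C.3 Offline-to-Online Conversion

**Lemma C.1.** *Let $\eta>0$ and suppose that (3) holds. Then $\mathbf{Est}\le3H^2\eta T$, provided that either*
$$\text{(i)}\ \ T\ge\frac{12\,C_\infty^{M^\star}\beta}{\eta^2}\qquad\text{or}\qquad\text{(ii)}\ \ T\ge\frac{24\,\mathsf{Cov}_0^{M^\star}\beta}{\eta^3}.$$

**Proof.** Fix $\ell$. Write $d^\pi=d_\ell^{M^\star,\pi}$, $d^t=d_\ell^{M^\star,q^t}$ and $S^t=\sum_{i\le t}d^i$. Let $g^t$ be the error $g_\ell$ between $M^\star$ and $\widehat M^t$. By the second inequality of Lemma B.1(b), it suffices to prove
$$\sum_{t=1}^T\mathbb E_{d^t}[g^t]\le3\eta T.$$
By the first inequality of Lemma B.1(b), (3) and $g^t\le 2$,
$$\sum_zS^t(z)g^t(z)\le4\beta+2\le6\beta.\tag{6}$$

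Choose a distribution $\mu$ such that every $\pi\in\Pi$ satisfies $d^\pi\le2C_\infty^{M^\star}\mu$ in case (i), or $\psi_0(d^\pi,\mu)\le2\,\mathsf{Cov}_0^{M^\star}$ in case (ii). For $\ell\ge1$ it exists by the definitions, and for $\ell=0$ the point mass works. Call $z$ *known at time $t$* if $S^t(z)>\eta T\mu(z)$.

*Unknown pairs.* The times at which $z$ is unknown form an initial interval, on which $d^t(z)$ sums to at most $\eta T\mu(z)$. Since $g^t\le2$, unknown pairs contribute at most $2\eta T$ in total.

*Known pairs.* Let $\bar g^t$ equal $g^t$ on the pairs known at time $t$, and zero elsewhere. By (6), $\mathbb E_\mu[\bar g^t]\le6\beta/(\eta T)$. For each $\pi\in\Pi$, case (i) gives
$$\mathbb E_{d^\pi}[\bar g^t]\le2C_\infty^{M^\star}\,\mathbb E_\mu[\bar g^t]\le\eta.$$
In case (ii), Cauchy–Schwarz and $\bar g^t\le2$ give
$$\big(\mathbb E_{d^\pi}[\bar g^t]\big)^2\le\psi_0(d^\pi,\mu)\,\mathbb E_\mu[(\bar g^t)^2]\le4\,\mathsf{Cov}_0^{M^\star}\,\mathbb E_\mu[\bar g^t]\le\eta^2.$$
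Since $d^t$ is a mixture of the $d^\pi$, known pairs contribute at most $\eta$ per round. ∎

### C.4 Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** Take $\eta=C\varepsilon^2/(5H^2)$. The hypothesis on $T$ says exactly that (i) or (ii) holds. On the event (3), Theorem 4.2 and Lemma C.1 give
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le8HC+\frac{18H^3\eta}{\varepsilon^2}\le12HC$$
for every $h\in[H]$. ∎

**Proof of Corollary 4.1.** We have $C_\infty^{M^\star}\ge1$, and $\mathsf{Cov}_\varepsilon^{M^\star}\ge1/2$ by (1). So Theorem 4.1 applies once $T\ge A\beta$, where $A=300H^4/\varepsilon^4$ in the first case and $A=24000H^6\mathsf{Cov}_0^{M^\star}/\varepsilon^6$ in the second. At a parametric rate, this holds for all $T\ge cAd_{\mathsf{est}}\log(Ad_{\mathsf{est}}B_{\mathsf{est}}/\delta)$, with $c$ a sufficiently large constant. ∎

## D Additional Details

The first two subsections verify the hypotheses on the planner and the oracle in the standard cases. The third proves the claim made in Section 5.

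### D.1 Feasibility of the Planning Step

By definition, (2) is feasible whenever $C>\mathsf{Cov}_\varepsilon^{\widehat M^t}$, and at equality when the infima are attained. For $L_\infty$-Coverability, AFK obtain feasibility from a minimax theorem. Here is a direct argument in the manner of Kiefer and Wolfowitz (1960), Agarwal et al. (2014) and Li et al. (2023).

**Proposition D.1.** *If $C_\infty^M<\infty$, then for each $h\in[H]$ some $p\in\Delta(\Pi)$ satisfies $\Psi^M_{h,\varepsilon}(p)\le C_\infty^M$.*

**Proof.** Let $w(z)=\sup_{\pi\in\Pi} d_h^{M,\pi}(z)$ and $W=\sum_zw(z)$, so that $1\le W\le C_\infty^M$. Discard the points with $w=0$ and put $r^p=d_h^{M,p}/w\in[0,1]$. The function $F(p)=\sum w\log(\varepsilon+r^p)$ is bounded.

Along the segment from $p$ to a policy $\pi\in\Pi$, the second derivative of $F$ is at least $-W/\varepsilon^2$. The first derivative at $p$ is
$$\sum w\,\frac{r^\pi-r^p}{\varepsilon+r^p}\ \ge\ \sum w\,\frac{(r^\pi)^2}{\varepsilon r^\pi+r^p}-\frac W{1+\varepsilon}\ =\ \psi_\varepsilon\big(d_h^{M,\pi},d_h^{M,p}\big)-\frac W{1+\varepsilon}.$$
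If $\Psi^M_{h,\varepsilon}(p)>W$, this exceeds $W\varepsilon/2$ for some $\pi$. A step of size $\varepsilon^3/2$ then increases $F$ by more than $W\varepsilon^4/8$. Hence any $p$ with $F(p)\ge\sup F-W\varepsilon^4/8$ satisfies $\Psi^M_{h,\varepsilon}(p)\le W$. ∎

### D.2 Maximum Likelihood

We recall the standard argument (see Zhang, 2006). Let $\mathcal M\ni M^\star$ be finite. For $M\in\mathcal M$, let $R^t(M)$ be the likelihood ratio of $M$ to $M^\star$ on the first $t-1$ episodes.

Given the past, the square root of the likelihood ratio for episode $i$ has mean $1-\frac12\mathcal E(M,q^i)\le e^{-\mathcal E(M,q^i)/2}$. Therefore
$$\sqrt{R^t(M)}\,\exp\Big(\tfrac12\sum_{i<t}\mathcal E(M,q^i)\Big)$$
has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\mathcal M|T/\delta$ for all $M$ and $t$. The maximum likelihood estimate has $R^t(\widehat M^t)\ge1$, so Assumption 4.1 holds with $\beta=\max\{1,\,2\log(|\mathcal M|T/\delta)\}$.

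### D.3 A Constant Approximation Ratio

Run CODEX with precision $\varepsilon/H$ in (2), and evaluate its output at precision $\varepsilon$. In the second line of (5), apply Proposition 3.1(a) at precision $\varepsilon/H$ to $f$ and to each $Hv_\ell/\varepsilon$. The latter gives
$$3\,\mathbb E^{\widehat M,\pi}[v_\ell(z_\ell)/\varepsilon]\le\frac{4C}H+\frac H{\varepsilon^2}\,\mathbb E^{\widehat M,p_\ell^t}[g_\ell(z_\ell)].$$
The remaining steps of Appendix C.2 then yield
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le8C+\frac{6H^2}{\varepsilon^2}\cdot\frac{\mathbf{Est}}T.$$
Take $C=C_\infty^{M^\star}$. By Proposition D.1, this choice is feasible at every precision when all models in the class have $C_\infty^M\le C_\infty^{M^\star}$. Lemma C.1 with $\eta=C\varepsilon^2/(5H^4)$ now shows that, on the event (3),
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le12\,C_\infty^{M^\star}\qquad\text{for all }h\in[H],$$
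whenever $T\ge300H^8\beta/\varepsilon^4$.
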